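\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Almost All Voting Profiles with Three or More Voters Admit All Candidates as Knockout Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission of $v$ voters, each with a strict ranking of $m=2^n$ candidates, decides by majority the matches of a balanced knockout tournament. De Baets and De Santis designed a profile of $4n-3$ voters for which the choice of the bracket can make any candidate win. We prove that, as $n\to\infty$, the proportion of profiles with this property tends to one, uniformly over all $v\geq 3$. For almost all profiles, any two candidates can also be the finalists, and the largest number of survivors that can be prescribed arbitrarily is $m^{1-q/v+o(1)}$, where $q=\lfloor v/2\rfloor+1$. For fixed $v\geq3$, with high probability every candidate has a winning bracket in which no match has more than one dissenting vote. This remains true when the marks that the voters give to a candidate follow any fixed nondegenerate Gaussian law. The proofs rest on a deterministic sufficient condition for large majority graphs. In the absence of ties, it can be checked from the number of wins of each candidate.
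\end{abstract}

\section{Introduction}

The organizer of a knockout tournament chooses the \emph{bracket}, that is, the initial order of the candidates, and this choice may decide the winner. We study the case in which there are $m=2^n$ candidates and each match is settled by the vote of a commission. The rankings held by the $v$ members of the commission form the \emph{voting profile}, and the results of all possible matches form the \emph{majority graph}. Deciding whether a given candidate wins under some bracket is NP-complete~\cite{Aziz}.

De Baets and De Santis~\cite{DD} asked how large a commission must be for \emph{every} candidate to be a possible winner. For each $n\geq3$ they constructed a profile of $4n-3$ voters with this property. They extended the result to a Poisson number of voters, with mean of order $n^3$, who copy their rankings from a similar profile. They also raised the problem of whether any two candidates can be the finalists. Since their profiles are designed for the purpose, they do not show whether an ordinary commission leaves the organizer with the same power.

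Much is known when the results of the matches are drawn independently of each other. All or most candidates are then possible winners under weak assumptions; see~\cite{VW,SV,KSV,MS}. The results produced by a commission are not independent, because each voter has transitive preferences. (The model with voters in~\cite{SS} keeps independence by giving up transitivity.) The deterministic criteria of~\cite{VW,KV,KSV} concern candidates who reach all others by paths of length two or, under further restrictions, three. A candidate whom all voters rank below some fixed rival has no path of length at most two to that rival. In a random profile with a fixed number of voters, almost every candidate has such a rival.

For uniformly random profiles, a model known as \emph{impartial culture}, May~\cite{May} and Sauermann~\cite{Sau} estimated the probability that one of many candidates beats all the others. Bell~\cite{Bell} showed that a Hamiltonian cycle becomes very likely as the number of candidates grows. Such a cycle allows any candidate to win if the candidates enter one at a time, as in McKelvey's theorem on agenda control~\cite{McK}. In that format the favored candidate needs only one victory. In a balanced tournament she needs $n$ victories, against opponents who have themselves won $0,1,\ldots,n-1$ matches.

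We address three questions.
\begin{itemize}
\item[\bf Q1] For which sizes of the commission does a typical profile admit all candidates as winners?
\item[\bf Q2] Can the organizer also prescribe the two finalists or, more generally, the last $k$ survivors?
\item[\bf Q3] Does this power disappear if large majorities are required, or if the voters largely agree?
\end{itemize}

The answer to {\bf Q1} is: for all sizes except one and two. As $n\to\infty$, the proportion of profiles admitting all candidates as winners tends to one, uniformly in $v\geq3$ (Theorem~\ref{thm:ic}). With one or two voters, a strict majority means unanimity, and at most one candidate can win. The same theorem answers {\bf Q2}. If $q$ is the number of votes in a simple majority, then in almost all profiles the survivors can be chosen arbitrarily up to $k=m^{1-q/v+o(1)}$, and the exponent is sharp. It equals $1/3$ for three voters and tends to $1/2$ for large commissions. In particular, the problem of the finalists has a positive answer for almost all profiles.

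For a commission of fixed size $v\geq 3$, the answer to {\bf Q3} is negative (Theorem~\ref{thm:gauss}). Let the candidates be independent, and let the $v$ marks received by a candidate have a fixed nondegenerate Gaussian law, however strong its correlations. With probability tending to one, every candidate has a winning bracket in which each match is won with at least $v-1$ votes. In this model, a rule for deciding matches by winning coalitions either gives some voter a veto or lets the organizer choose the winner (Corollary~\ref{cor:veto}).

The proofs have two parts. The first is deterministic. Theorem~\ref{thm:det} shows that, in a large majority graph, an expansion condition and a bound on independent sets make every candidate a possible winner. For graphs without ties it yields a criterion on the scores alone (Corollary~\ref{cor:score}), which is a quantitative form of the Harary--Moser condition for strong connectivity~\cite{HM}. The second part verifies these hypotheses for random profiles.

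Theorem~\ref{thm:det} is a result on spanning trees with prescribed roots, and its hypothesis is related to the robust outexpansion of K\"uhn, Osthus and Treglown~\cite{KOT}. The closest embedding theorems that we know require either in- and out-degrees above $m/2$~\cite{KM}, or linear degrees and a tree of bounded degree~\cite{ASS}. Here the tree has maximum degree $n$, and the degrees of the graph may be a small power of $m$. We use the reservoir and absorption method of R\"odl, Ruci\'nski and Szemer\'edi~\cite{RRS}. Our final exchange of leaves is in the spirit of~\cite{KM} and of the shifted walks of~\cite{KKO}.

Section~\ref{sec:not} fixes the terminology, and Section~\ref{sec:det} contains the deterministic construction. Section~\ref{sec:fixed} treats commissions of fixed size, and Section~\ref{sec:any} those of arbitrary size. Section~\ref{sec:conc} lists some open problems.

\section{Notations and definitions}\label{sec:not}

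Throughout, $m=2^n$ and $V=[m]=\{1,\ldots,m\}$ is the set of candidates. A voting profile $R$ consists of $v$ preference lists, each a linear order on $V$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\begin{definition}[Majority graph with a quota]
Let $q$ be an integer with $v/2<q\leq v$. The directed graph $G_R^q$ on $V$ has an arrow $u\to w$ when at least $q$ voters prefer $u$ to $w$. The case $q=\lfloor v/2\rfloor+1$ is called simple majority.
\end{definition}

These graphs are \emph{oriented}: they have no loops and no opposite arrows. Some pairs may be joined by no arrow. The next definition never lets such a pair play, so no rule for breaking ties is needed.

\begin{definition}[Blocks and admissible sets]
Let $G$ be an oriented graph on $V$. A \emph{block of rank $0$ with winner $u$} is the set $\{u\}$. A \emph{block of rank $j+1$ with winner $u$} is the union of two disjoint blocks of rank $j$ with winners $u$ and $w$, where $u\to w$.

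A set $S$ of $2^j$ candidates is \emph{admissible} if $V$ can be partitioned into blocks of rank $n-j$ whose winners are the members of $S$. A candidate $u$ is a \emph{possible winner} if $\{u\}$ is admissible.
\end{definition}

Thus $S$ is admissible when some bracket leaves exactly the members of $S$ after $n-j$ rounds, with all the matches of these rounds decided by arrows.

We write $N^+(u)$ and $N^-(u)$ for the sets of out-neighbors and in-neighbors of $u$, and we call these $2m$ sets the \emph{neighborhoods}. Put
\[
d^\pm(u)=|N^\pm(u)|,\quad d(u)=\min\{d^+(u),d^-(u)\},\quad \delta=\min_u d(u),\quad \delta^+=\min_u d^+(u).
\]
Paths and walks follow the direction of the arrows. A set is \emph{independent} if it contains no arrow. For sets $A,B\subseteq V$, which may intersect, $e(A,B)$ is the number of arrows $u\to w$ with $u\in A$ and $w\in B$.

\begin{definition}[Expanding graph]
Let $0<a\leq1/2$ and $\gamma>0$. An oriented graph on $V$ is \emph{$(a,\gamma)$-expanding} if its independent sets have at most $m^{1-a}$ elements and
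\begin{equation}\label{E}
e(A,B)\geq\gamma\, m^a\min\{|A|,|B|\}^{2-a}\qquad\text{whenever } |A|+|B|=m .
\end{equation}
\end{definition}

The property is preserved when $a$ or $\gamma$ is decreased, and when arrows are added. To verify it we will use the following observation. If $|A|+|B|=m$ and $I=A\cap B$, then exactly $|I|$ vertices lie outside $A\cup B$. Hence
\begin{equation}\label{overlap}
e(A,B)\geq\max\big\{e(I,I),\ e(A,V\setminus A)-|A||I|,\ e(V\setminus B,B)-|B||I|\big\}.
\end{equation}

\section{Construction of the brackets}\label{sec:det}

In the next three lemmas and in the proof of Theorem~\ref{thm:det}, $G$ is an $(a,\gamma)$-expanding graph. We first choose $\tau>0$ sufficiently small in terms of $a$ and $\gamma$, and then take $n$ sufficiently large. All constants depend only on $a$ and $\gamma$. Let
\[
L(t)=\{u\in V: d(u)\leq tm\}.
\]
The vertices of $L(\tau)$ are called \emph{extreme}, and the others \emph{ordinary}. We begin by showing that few vertices have small degree.

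\begin{lemma}\label{lem:few}
We have $\delta\geq\gamma m^a$, and $|L(t)|\leq t^{1+a}m$ for $0<t\leq\sqrt\tau$.
\end{lemma}

\begin{proof}
The first claim is \eqref{E} with $|A|=1$ or $|B|=1$. If $A$ consists of $k\leq m/2$ vertices of out-degree at most $tm$, then $ktm\geq e(A,V\setminus A)\geq\gamma m^ak^{2-a}$. Thus $k\leq(t/\gamma)^{1/(1-a)}m$. For small $t$ this is less than $m/2$, so it bounds the total number of such vertices. The same holds for in-degrees, and the claim follows because $1/(1-a)>1+a$.
\end{proof}

List the extreme vertices as $y_1,y_2,\ldots$, so that the numbers $t_i=d(y_i)/m$ are nondecreasing. By Lemma~\ref{lem:few},
\begin{equation}\label{ti}
i/m\leq t_i^{1+a}.
\end{equation}
For $0<t\leq\tau$, put $r(t)=\lfloor (a/4)\log_2(1/t)\rfloor$, so that $2\leq 2^{r(t)}\leq t^{-a/4}$. Call a set $F$ \emph{$t$-thin} if $|F|\leq\tau m/4$ and $F$ contains at most three quarters of each neighborhood of size at least $tm$.

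\begin{lemma}\label{lem:path}
Let $0<t\leq\tau$, let $F$ be $t$-thin, and let $u\neq w$ satisfy $d(u),d(w)\geq tm$. Then there is a path from $u$ to $w$ of length at most $r(t)$ with no inner vertex in $F$.
\end{lemma}

\begin{proof}
Fix $s_0\in(0,1/2)$ such that $\gamma s^{1-a}\geq4s^{1-a/2}$ for $0<s\leq s_0$. We may assume $\tau\leq s_0$. Let $A_1=N^+(u)\setminus F$, and obtain $A_{i+1}$ from $A_i$ by adding all out-neighbors of its members that lie outside $F$. Then $|A_1|\geq tm/4$.

Suppose $|A_i|=sm\leq m/2$. By \eqref{E}, some $z\in A_i$ has at least $\gamma s^{1-a}m$ out-neighbors outside $A_i$. If $s\leq s_0$, then $d^+(z)\geq4s^{1-a/2}m\geq tm$, and thinness gives $|A_{i+1}|\geq s^{1-a/2}m$. If $s>s_0$, then
\[
|A_{i+1}|\geq|A_i|+4s_0m-|F|\geq|A_i|+s_0m .
\]
So $|A_i|>m/2$ for some $i=O(\ln\ln(1/t))$, with an implicit constant independent of $\tau$. For small $\tau$ we therefore have $i\leq r(t)/2$. The same argument runs backwards from $w$, and the two resulting sets intersect. This gives a walk from $u$ to $w$, which contains the required path.
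\end{proof}

The next lemma sets aside a small reservoir of vertices. It will serve both to make connections and to place the last remaining candidates.

\begin{lemma}\label{lem:res}
There is a constant integer $D\geq2$ with the following property. Let $W$ be a set of ordinary vertices with $|V\setminus W|\leq\tau m/4$. Then there are a set $Z\subseteq W$ with $|Z|\leq2m/n$ and an injection $\sigma:Z\to W\setminus Z$ with $\sigma(z)\to z$ for all $z\in Z$, such that for every set $F$ with $|F|\leq m/n^2$:
\begin{itemize}
\item[(a)] every ordinary vertex has an out-neighbor in $Z\setminus F$;
\item[(b)] for every ordinary $u$ and every $w\in W\setminus\{u\}$, there is a path from $u$ to $w$ of length at most $D$ with inner vertices in $Z\setminus F$;
\item[(c)] for every $z\in Z$ and $w\in W\setminus Z$, there are distinct vertices $z=z_0,z_1,\ldots,z_h=w$ with $h\leq D$, such that $z_1,\ldots,z_{h-1}\in Z\setminus F$ and $\sigma(z_i)\to z_{i+1}$ for $0\leq i<h$.
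\end{itemize}
\end{lemma}

\begin{proof}
Put $\beta=\tau/4$. We first show that
\begin{equation}\label{core}
e(A,B)\geq\beta m\min\{|A|,|B|\}\qquad\text{for } A,B\subseteq W \text{ with } |A|+|B|=|W|.
\end{equation}
By symmetry, let $k=|A|\leq|B|$. If $k\leq\tau m/2$, each vertex of $A$ has at least $\tau m-\beta m-k\geq\beta m$ out-neighbors in $B$. Otherwise, apply \eqref{E} to $A$ and $B\cup(V\setminus W)$. This gives $e(A,B)\geq km(\gamma(\tau/2)^{1-a}-\beta)\geq\beta km$.

By \eqref{core} and Hall's theorem, there is a permutation $\sigma$ of $W$ with $\sigma(z)\to z$ for all $z$. Let $G_1$ be the graph induced on $W$. Let $G_2$ be the directed graph on $W$ with an arrow from $z$ to $z'\neq z$ whenever $\sigma(z)\to z'$ in $G$. In both graphs, \eqref{core} shows that at least $\beta m\min\{|A|,|W\setminus A|\}$ arrows leave each set $A\subseteq W$. In particular, all their in- and out-degrees are at least $\beta m$.

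Put $c=\beta^2/4$, and fix one of the two graphs and a vertex $u\in W$. Let $A_1$ be the set of out-neighbors of $u$. Obtain $A_{i+1}$ from $A_i$ by adding the vertices with at least $cm$ in-neighbors in $A_i$. If $|W\setminus A_i|\leq\beta m/2$, then $A_{i+1}=W$. Otherwise at least $2cm^2$ arrows leave $A_i$, and at most $cm^2$ of them end outside $A_{i+1}$, so $|A_{i+1}\setminus A_i|\geq cm$. Hence $A_{D-1}=W$ for $D=\lceil1/c\rceil+2$.

Form a family $\mathcal F$ as follows. For both graphs, every $u\in W$, every $i$ and every $w\in A_{i+1}\setminus A_i$, include the set of in-neighbors of $w$ in $A_i$. Include also $N^+(u)\cap W$ for every ordinary vertex $u$ of $G$. This family has at most $3m^2$ members, each of size at least $cm$.

Mark the vertices of $W$ independently with probability $1/n$. By Chernoff's bound, w.h.p.\ at most $2m/n$ vertices are marked and every member of $\mathcal F$ contains at least $cm/(2n)$ of them. Since $\sigma$ has no fixed point, Markov's inequality shows that, with probability at least $1/2$, at most $2m/n^2$ marked vertices $z$ have $\sigma(z)$ marked. Fix an outcome with all these properties. Let $Z$ consist of the marked $z$ for which $\sigma(z)$ is unmarked. Then $\sigma(Z)\cap Z=\emptyset$, and every member of $\mathcal F$ meets $Z\setminus F$ whenever $|F|\leq m/n^2$.

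This gives (a). In either graph we can walk backwards from any $w\in W$, through vertices of $Z\setminus F$ in ever earlier sets $A_i$, until we reach $A_1$ and then $u$. In $G_2$ this gives (c). In $G_1$, preceded by one step supplied by (a), it gives (b). In both cases we shorten the walk to a path.
\end{proof}

We can now prove the deterministic criterion.

\begin{theorem}\label{thm:det}
For $0<a\leq1/2$ and $\gamma>0$ there is $n_0$ such that the following holds for $n\geq n_0$. Let $G$ be an $(a,\gamma)$-expanding graph on $m=2^n$ candidates. Let $S$ be a set whose size is a power of two not exceeding $m^{1-a}$, and which contains at most half of each neighborhood. Then $S$ is admissible. In particular, every candidate is a possible winner, and any two candidates can be the finalists.
\end{theorem}

\begin{proof}
The last sentence follows from the rest because $\delta\geq\gamma m^a$.

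We fill in the tournament backwards in time. We maintain a set $U$ of \emph{used} vertices, each with an integer \emph{rank} $\rho(u)\geq0$. The other vertices are \emph{free}, and a used vertex of positive rank is \emph{active}. Initially $U=S$ and all ranks equal $\log_2(m/|S|)$.

A \emph{move} from $u$ to $w$ requires that $u$ is active, $w$ is free and $u\to w$. It records that $u$ eliminates $w$ in round $\rho(u)$: the rank of $u$ drops by one, and $w$ joins $U$ with this new rank. Moves preserve the identity
\begin{equation}\label{mass}
\sum_{u\in U}2^{\rho(u)}=m .
\end{equation}
It suffices to bring all ranks to zero. Indeed, then $U=V$, and undoing the moves in reverse order merges the singletons into the required blocks.

To \emph{close} a set of used vertices is to make moves from them, and from the vertices so added, until all of these have rank zero. To \emph{capture} a free vertex $y$ with parameter $r\geq1$ is to do the following.
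\begin{itemize}
\item[(i)] Choose a used vertex $u$ of smallest rank among those of rank at least $r$. Make moves from $u$ to ordinary vertices until $\rho(u)=r$.
\item[(ii)] Make successive moves along a path of length at most $r$ from $u$ to $y$.
\item[(iii)] Close the vertices of this path.
\end{itemize}
Parts (ii) and (iii) replace $u$ by $2^r$ vertices of rank zero. Part (i) creates one vertex of each of several ranks, none of which was present before; this is the buddy rule of storage allocation~\cite{Kno}. Therefore a sequence of captures with parameters $r_1,\ldots,r_i$ increases the number of active vertices by at most $n$. It increases $|U|$ by at most $n+2^{r_1}+\cdots+2^{r_i}$.

\medskip\noindent\emph{Step 1: making all active vertices ordinary.}
While there is an active extreme vertex $u$, write $d(u)=tm$ and move from $u$ to a uniformly random free out-neighbor outside $L(t^{1-a/2})$. Abort as soon as some neighborhood $N$ contains at least $|N|/8$ vertices of $U\setminus S$. By Lemma~\ref{lem:few},
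\[
|L(t^{1-a/2})|\leq t^{1+a/4}m\leq d(u)/8 .
\]
So each move has at least $(1-\frac12-\frac18)d^+(u)-d(u)/8\geq d(u)/4$ possible targets.

A move from $u$ to $w$ satisfies $\ln(m/d(w))\leq(1-a/2)\ln(m/d(u))$. Hence there are $O(\ln n)$ generations of new vertices. Each vertex makes at most $n$ moves, so at all times $|U|\leq|S|(n+1)^{O(\ln n)}\leq m^{1-a/2}$.

Fix a neighborhood $N$. Given the past, a move from $u$ lands in $N$ with probability at most $4|N|/d(u)$. By \eqref{ti}, the sum $P$ of these conditional probabilities always satisfies
\[
P\leq 4n|N|\sum_{i\leq m^{1-a/2}}\frac1m\Big(\frac mi\Big)^{1/(1+a)}\leq\frac{|N|}{100}.
\]
If $T$ counts the moves that land in $N$, then $\exp(T-(e-1)P)$, evaluated along the process, is a supermartingale. Thus $\mE e^{T}\leq e^{|N|/50}$ and $\mP(T\geq|N|/8)\leq e^{-|N|/10}$. There are $2m$ neighborhoods, each of size at least $\gamma m^a$, so some run is not aborted. After that run, $|U|\leq m^{1-a/2}$, the set $U$ contains at most $5/8$ of each neighborhood, and all active vertices are ordinary.

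\medskip\noindent\emph{Step 2: placing the remaining extreme vertices.}
For $i=1,2,\ldots$, capture $y_i$ with parameter $r(t_i)$ if it is still free. By \eqref{ti}, the number of vertices added in this step up to the end of stage $i$ is at most
\[
n+\sum_{h\leq i}\Big(\frac mh\Big)^{a/4}\leq n+2m\Big(\frac im\Big)^{1-a/4}\leq n+2t_i^{1+a/2}m\leq\frac{t_im}{8}.
\]
Hence $U$ is $t_i$-thin throughout stage $i$.

We check that the capture can be carried out. At its start there are at most $m^{1-a/2}+n$ active vertices, all ordinary. By \eqref{mass}, one of them has $2^{\rho(u)}\geq m^{a/2}/4\geq m^{a/4}\geq2^{r(t_i)}$. An ordinary vertex has at least $\tau m/4>|L(\tau)|$ free out-neighbors, so (i) is possible. Lemma~\ref{lem:path} with $F=U$ gives (ii). Every vertex $w$ that is free at the start of the stage has $d(w)\geq t_im$, so thinness gives (iii).

At the end of this step all free vertices and all active vertices are ordinary, and $|U|\leq\tau m/8+m^{1-a/2}$.

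\medskip\noindent\emph{Step 3: leaving some first-round matches open.}
Apply Lemma~\ref{lem:res} to the current set $W$ of free vertices. Call the members of $H=\sigma(Z)$ \emph{hosts}. Capture each host $y$ with parameter $r(\tau)+1$, using a path of length at most $r(\tau)$ and adding no vertex of $Z\cup H$ other than $y$. In (iii), omit the last move of $y$, so that $y$ keeps rank one.

These captures add $O(m/n)$ vertices. Thus $U\cup Z\cup H$ always has size at most $\tau m/8+o(m)$ and is $\tau$-thin. Hosts are never chosen in (i), since the parameter is at least two. The captures are therefore possible for the same reasons as in Step~2, and they leave at most $m^{1-a/2}+2n$ active vertices besides the hosts.

Next, while some vertex has rank above $\lfloor an/2\rfloor$, move from it to a free vertex outside $Z$. By \eqref{mass} this takes at most $2m^{1-a/2}$ moves, so a target is always available. Let $K_0$ be the resulting set of active vertices other than hosts. Then $|K_0|\leq4m^{1-a/2}$, all ranks satisfy $2^{\rho(u)}\leq m^{a/2}$, and all of $Z$ is free.

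\medskip\noindent\emph{Step 4: placing almost all the other vertices.}
Any set of more than $2^jm^{1-a}$ vertices contains a block of rank $j$. To see this, start from singletons, and merge two blocks of equal rank whenever their winners are joined by an arrow. If the process stopped without reaching rank $j$, there would be at most $m^{1-a}$ blocks of each smaller rank. These would cover fewer than $2^jm^{1-a}$ vertices.

Write $K=K_0\cup(U\cap Z)$. Repeat the following operation while more than $m^{1-a/2}$ free vertices lie outside $Z$ and some $u\in K$ has rank $j\geq D$. Find a block $Q$ of rank $j-D$ among the free vertices outside $Z$, and let $w$ be its winner. Take a path from $u$ to $w$, of length $h\leq D$, whose inner vertices are free members of $Z$. Make $D-h$ moves from $u$ to other free members of $Z$, and then move along the path. Now $w$ has rank $j-D$, and we close it by following the matches of the block $Q$.

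Within $K$, this operation replaces one rank $j$ by the $D$ ranks $j-1,\ldots,j-D$. Define $\kappa\in(0,1)$ by $\sum_{i=1}^D2^{-\kappa i}=1$. Then $\sum_{u\in K}2^{\kappa\rho(u)}$ does not change. By H\"older's inequality and \eqref{mass}, its initial value is at most $|K_0|^{1-\kappa}m^\kappa$. Consequently, after each operation,
\[
|K|\leq4m^{1-b},\qquad\text{where } b=a(1-\kappa)/2>0 .
\]
Since $4m^{1-b}+2D\leq m/n^2$, Lemma~\ref{lem:res}(a),(b) supplies all the paths and moves required.

When the repetition stops, put $\Delta=\sum_{u\in K}(2^{\rho(u)}-1)$. By \eqref{mass}, the number of free vertices is $\Delta+|H|=\Delta+|Z|$. Either at most $m^{1-a/2}$ of them lie outside $Z$, and then $\Delta\leq m^{1-a/2}$, or all ranks in $K$ are below $D$, and then $\Delta\leq2^D|K|$. Closing $K$ takes $\Delta=O(m^{1-b})$ moves, so by Lemma~\ref{lem:res}(a) we can make all of them into $Z$. Afterwards $|U\cap Z|=O(m^{1-b})$.

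\medskip\noindent\emph{Step 5: completing the first round.}
Only the hosts are still active, and each has rank one. The set $Y\subseteq W$ of free vertices therefore has $|Z|$ elements, and
\[
|Y\setminus Z|=|Z\setminus Y|=O(m^{1-b}).
\]
Pair the members of $Z\setminus Y$ with those of $Y\setminus Z$. Using Lemma~\ref{lem:res}(c) for one pair at a time, join the pairs by disjoint sequences whose inner terms lie in $Z\cap Y$. The set to be avoided always has size $O(m^{1-b})\leq m/n^2$.

For $z\in Z$, let $f(z)$ be the successor of $z$ if it lies on one of these sequences, and let $f(z)=z$ otherwise. Then $f:Z\to Y$ is a bijection and $\sigma(z)\to f(z)$ for all $z\in Z$. The moves from $\sigma(z)$ to $f(z)$ bring all ranks to zero.
\end{proof}

Suppose now that the majority graph has no ties, and let $s_1\leq\cdots\leq s_m$ be its out-degrees, or \emph{scores}. The graph is strongly connected if and only if $s_1+\cdots+s_k>\binom k2$ for $1\leq k<m$; see~\cite{HM}. These inequalities are thus necessary for all candidates to be possible winners. With a margin they become sufficient.

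\begin{corollary}\label{cor:score}
Let $0<a\leq1/2$ and $0<\gamma\leq1$, and let $n$ be sufficiently large. Suppose that the scores of a majority graph without ties on $m=2^n$ candidates satisfy
\begin{equation}\label{landau}
s_1+\cdots+s_k\geq\binom k2+\gamma\, m^a\min\{k,m-k\}^{2-a}\qquad\text{for } 1\leq k<m .
\end{equation}
Then every candidate is a possible winner, and any two candidates can be the finalists.
\end{corollary}

\begin{proof}
Independent sets have at most one element, and $e(A,V\setminus A)=\sum_{u\in A}d^+(u)-\binom{|A|}2$ for every $A$. Let $|A|+|B|=m$, $k=\min\{|A|,|B|\}\geq1$ and $I=A\cap B$. If $|I|\leq\gamma m^ak^{1-a}/2$, then \eqref{overlap} and \eqref{landau} give $e(A,B)\geq\gamma m^ak^{2-a}/2$. Otherwise $|I|\geq2$ and
\[
e(A,B)\geq\binom{|I|}2\geq\frac{|I|^2}4\geq\frac{\gamma^2}{16}\,m^ak^{2-a}.
\]
So the graph is $(a,\gamma^2/16)$-expanding, and Theorem~\ref{thm:det} applies.
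\end{proof}

\begin{example}
Corollary~\ref{cor:score} fails for $a=0$. Take $m-1$ candidates, each beating exactly half of the others, and add a candidate who beats just one of them. Among the first $m-1$ candidates, every cut has equally many arrows in both directions. It follows that \eqref{landau} holds with $a=0$ and $\gamma=1/4$. The added candidate cannot win when $n\geq2$.
\end{example}

\section{Commissions of fixed size}\label{sec:fixed}

We generate random profiles from marks. Let $X,X_1,\ldots,X_m$ be independent random vectors in $\mathbb R^v$ with a common density. The $\ell$-th coordinate of $X_i$ is the mark given by voter $\ell$ to candidate $i$, and each voter lists the candidates by decreasing mark. If the coordinates are independent, the profile is uniformly distributed.

Given a quota $q$, let $p^+(x)$ be the probability that $x$ exceeds $X$ in at least $q$ coordinates. Let $p^-(x)$ be the probability that $X$ exceeds $x$ in at least $q$ coordinates. Given $X_i$, the degree $d^\pm(i)$ in $G_R^q$ is binomial with parameters $m-1$ and $p^\pm(X_i)$. Bernstein's inequality and a union bound show that w.h.p.
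\begin{equation}\label{conc}
|d^\pm(i)-mp^\pm(X_i)|\leq n\sqrt{mp^\pm(X_i)}+n^2\qquad\text{for all } i\in V.
\end{equation}
All the laws in our applications are centrally symmetric, so $p^+(X)$ and $p^-(X)$ have the same distribution. In the following lemma, $v$, $q$ and the law of $X$ may depend on $n$.

\begin{lemma}\label{lem:verify}
Suppose that $\mE[p^\pm(X)^{-s}]\leq C$ for constants $s>1$ and $C$ and all large $n$.
\begin{itemize}
\item[(a)] For every $a\in(0,1-1/s)$ there is $c>0$ such that w.h.p., for all $k\in[m]$, the $k$-th smallest out-degree and the $k$-th smallest in-degree are at least $cm^ak^{1-a}$.
\item[(b)] There are constants $a,\gamma$ such that $G_R^q$ is w.h.p.\ $(a,\gamma)$-expanding, provided that the following also hold:
\begin{itemize}
\item[(P1)] for every $\eta>0$ there is $c>0$ such that w.h.p.\ $e(A,V\setminus A)\geq cm^2$ for all $A$ with $\eta m\leq|A|\leq(1-\eta)m$;
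\item[(P2)] for every $\eta>0$ there is $c>0$ such that w.h.p.\ $e(I,I)\geq cm^2$ for all $I$ with $|I|\geq\eta m$;
\item[(P3)] for some $c>0$, w.h.p.\ all independent sets have at most $m^{1-c}$ elements.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $1/(1-a)<s$, the variables $p^+(X)^{-1/(1-a)}$ are uniformly integrable and have mean at most $C$. By the weak law of large numbers, w.h.p.\ $\sum_ip^+(X_i)^{-1/(1-a)}\leq(C+1)m$. On this event the $k$-th smallest of the numbers $p^+(X_i)$ is at least $(k/((C+1)m))^{1-a}$. Now apply \eqref{conc}. In-degrees are treated in the same way.

(b) Take $a\leq1/2$ small enough for (a) and (P3), and let $c$ be the constant in (a). Let $|A|+|B|=m$ and $k=\min\{|A|,|B|\}$. Sum the out-degrees over $A$ if $|A|=k$, and the in-degrees over $B$ otherwise. This gives
\[
e(A,B)\geq\tfrac c2\,m^ak^{2-a}-k^2 ,
\]
which is at least $\frac c4m^ak^{2-a}$ when $k\leq\eta m$, where $\eta=(c/4)^{1/a}$.

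For $k>\eta m$, let $c_1$ be the constant given by (P1) for this $\eta$. If $|A\cap B|\leq c_1m/2$, then \eqref{overlap} gives $e(A,B)\geq c_1m^2/2$. Otherwise \eqref{overlap} and (P2) give $e(A,B)\geq c_2m^2$ for a constant $c_2>0$. Since $m^2\geq m^ak^{2-a}$, condition \eqref{E} follows.
\end{proof}

We apply the lemma with the largest quota short of unanimity.

\begin{theorem}\label{thm:gauss}
Fix $v\geq3$ and a positive definite $v\times v$ matrix $\Sigma$, and let $X$ be a centered Gaussian vector with covariance $\Sigma$. There are constants $a,\gamma$ such that w.h.p.\ $G_R^{v-1}$ is $(a,\gamma)$-expanding, and every set whose size is a power of two not exceeding $m^{a/2}$ is admissible in it. In particular, w.h.p.\ every candidate has a winning bracket in which each match is won with at least $v-1$ votes.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:det} and the bound $\delta\geq\gamma m^a$, it suffices to check the hypotheses of Lemma~\ref{lem:verify}.

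\emph{The moment bound.} Let $J(x)=x^\top\Sigma^{-1}x$. Let $J_\ell(x)$ be the minimum of $J$ on the line through $x$ parallel to the $\ell$-th axis. The density of the coordinates of $X$ other than the $\ell$-th is proportional to $e^{-J_\ell/2}$. For $x\neq0$ the gradient of $J$ is nonzero, so $\min_\ell J_\ell(x)<J(x)$. By compactness of the sphere and homogeneity, $\min_\ell J_\ell\leq\alpha J$ for some $\alpha\in(0,1)$.

Choose a minimizing $\ell$, and require the $j$-th coordinate of $X$ to lie in $(x_j-1,x_j)$ for every $j\neq\ell$. This shows that
\[
p^+(x)\geq\exp\big(-\alpha J(x)/2-C(1+\|x\|)\big)
\]
for a constant $C$. The density of $X$ is proportional to $e^{-J/2}$, so $\mE[p^+(X)^{-s}]<\infty$ for $1<s<1/\alpha$.

\emph{Property (P1).} Divide $\mathbb R^v$ into the cells $z+[0,1)^v$, with $z\in\mathbb Z^v$, and place each candidate at her vector of marks. We can go from any cell $z$ to any cell $z'$ in $v$ steps: at step $\ell$, set the $\ell$-th coordinate to $z'_\ell+v-\ell$ and lower every other coordinate by one. Along this route, every candidate in a cell beats every candidate in the next cell with at least $v-1$ votes.

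Choose a finite family $\mathcal C$ of cells with total probability above $1-\eta/2$. For a small constant $c\leq\eta/(2|\mathcal C|)$, w.h.p.\ at most $\eta m/2$ candidates lie outside these cells, and each cell on the routes between members of $\mathcal C$ holds at least $2cm$ candidates.

Let $\eta m\leq|A|\leq(1-\eta)m$. Some cell of $\mathcal C$ holds at least $cm$ members of $A$, and some cell of $\mathcal C$ holds at least $cm$ members of $V\setminus A$. On the route from the first to the second, every cell has one of these two properties. So a cell with the first property is immediately followed by a cell with the second, and $e(A,V\setminus A)\geq c^2m^2$.

\emph{Properties (P2) and (P3).} Let $K$ and $1/h$ be positive integers, and divide the cube $[-K,K)^v$ into half-open cells of side $h$. Group the cells into \emph{diagonals}, two cells being in the same diagonal when they differ by a multiple of $(h,\ldots,h)$. There are at most $v(2K/h)^{v-1}$ diagonals. The voters are unanimous about candidates in different cells of one diagonal.

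Let $M$ bound the density of $X$. For both choices of $K$ and $h$ below, Chernoff's bound shows that w.h.p.\ each cell holds at most $2Mh^vm$ candidates. Let $m_0$ be the number of candidates outside the cube. If $e(I,I)\leq g^2$, then each diagonal has at most one cell with more than $g$ members of $I$. Therefore
\[
|I|\leq m_0+2Mv(2K)^{v-1}hm+(2K/h)^vg .
\]
For (P2), choose a large constant $K$, then a small constant $h$, and then $g=cm$ with $c$ small, so that the right-hand side is w.h.p.\ below $\eta m$. For (P3), take $K=n$, $1/h=\lfloor m^{1/(2v)}\rfloor$ and $g=0$. Then $m_0=0$ w.h.p., and independent sets have at most $m^{1-1/(3v)}$ elements.
\end{proof}

\begin{example}\label{ex:quality}
Suppose that each candidate has a standard normal quality, and that each of $v\geq3$ voters observes it with an independent normal error of fixed positive variance. The covariance matrix is positive definite however small this variance is. Hence, w.h.p., the candidate of lowest quality can be made the winner with at most one dissenting vote in each match.
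\end{example}

Theorem~\ref{thm:gauss} also covers rules other than quotas. A \emph{match rule} is a nonempty family of nonempty sets of voters, called winning coalitions, which is closed under taking supersets and has no two disjoint members. It gives an arrow $u\to w$ when the voters preferring $u$ to $w$ form a winning coalition. A voter has a \emph{veto} if she belongs to all winning coalitions.

\begin{corollary}\label{cor:veto}
In the setting of Theorem~\ref{thm:gauss}, w.h.p.\ every candidate has a single bracket under which she wins for all match rules in which nobody has a veto. If some voter has a veto, only her favorite candidate can be a possible winner.
\end{corollary}

\begin{proof}
If nobody has a veto, every set of at least $v-1$ voters is a winning coalition, so the brackets of Theorem~\ref{thm:gauss} work. If some voter has a veto, all arrows agree with her list. A possible winner reaches every other candidate by a path, and so heads that list.
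\end{proof}

\begin{rem}
As in~\cite{DD}, let a Poisson number of voters, with mean $\lambda$, each copy a uniformly chosen list of a given profile. For the profiles of Theorem~\ref{thm:gauss}, the winning brackets still work under simple majority if each list is copied by fewer than half of the voters. The bound for a difference of Poisson variables in \cite[Section~5]{DD} shows that this condition fails with probability at most $v\exp(-\lambda(1-2\sqrt{v-1}/v))$, independently of $n$.
\end{rem}

\section{Arbitrary number of voters}\label{sec:any}

We now let the number of voters depend on $n$ in any way. The profile is uniformly distributed, and we take $X$ uniform on $(0,1)^v$, as in~\cite{Sau}. The first lemma describes the weakest and the strongest candidates when the commission grows. It assumes nothing about the rate of growth.

\begin{lemma}\label{lem:tail}
Let $v=v_n\to\infty$ and $q=\lfloor v/2\rfloor+1$.
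\begin{itemize}
\item[(a)] For every $s\in(1,2)$, the moments $\mE[p^\pm(X)^{-s}]$ are bounded for large $n$.
\item[(b)] For every $\eps>0$, w.h.p.\ $\delta^+\leq m^{1/2+\eps}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\in(0,1)^v$ we have $p^+(x)=\mP(T>0)$, where $T$ is a sum of $v$ independent signs, the $\ell$-th being $+1$ with probability $x_\ell$. Put
\[
M_\theta(x)=\mE e^{\theta T}=\prod_{\ell=1}^v\big(x_\ell e^\theta+(1-x_\ell)e^{-\theta}\big).
\]
For $x=X$ and $\theta>0$, the factors are independent and uniform on $(e^{-\theta},e^\theta)$. Hence, for $s>1$,
\begin{equation}\label{mgf}
\mE\big[M_\theta(X)^{-s}\big]=\left(\frac{\sinh((s-1)\theta)}{(s-1)\sinh\theta}\right)^{v}.
\end{equation}

(a) Let $1<s<2$. The fraction in \eqref{mgf} is less than one. Its logarithm is asymptotic to $-s(2-s)\theta^2/6$ as $\theta\to0$ and to $-(2-s)\theta$ as $\theta\to\infty$. So \eqref{mgf} is at most $\exp(-cv\min\{\theta^2,\theta\})$ for some $c=c(s)>0$.

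Fix $x$, and reweight the signs by the density $e^{\theta T}/M_\theta(x)$. They remain independent, so $T$ has variance at most $v$. The derivative of the new mean $\mu(\theta)$ is this variance, and $\mu(\theta)\to v$ as $\theta\to\infty$. For $v\geq5$, let $j\geq0$ be the least integer with $\mu(j/\sqrt v)\geq2\sqrt v$.

If $j=0$, Chebyshev's inequality gives $p^+(x)\geq3/4$. If $j\geq1$, then $\mu(j/\sqrt v)\leq3\sqrt v$, so for $\theta=j/\sqrt v$ the reweighted probability of $0<T<5\sqrt v$ is at least $3/4$. In both cases,
\[
p^+(x)\geq\tfrac34\,e^{-5j}M_{j/\sqrt v}(x).
\]
Summing over the possible values of $j$, we obtain
\[
\mE[p^+(X)^{-s}]\leq2\sum_{j\geq0}\exp\big(10j-c\min\{j^2,j\sqrt v\}\big).
\]
Once $c\sqrt v\geq11$, this is at most $2\sum_{j\geq0}(e^{10j-cj^2}+e^{-j})$, which is finite and independent of $v$.

(b) We may assume $\eps<1$. By \eqref{mgf}, $M_\theta^{-2}$ is a probability density on $(0,1)^v$. Under this density, $-\ln M_\theta$ is a sum of $v$ independent variables with density $e^y/(2\sinh\theta)$ on $(-\theta,\theta)$. Each has variance at most $\theta^2$ and mean $\theta\coth\theta-1\geq c'\min\{\theta^2,\theta\}$, for an absolute constant $c'>0$.

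Put $\Lambda=\frac{1-\eps}2\ln m$, and choose $\theta>0$ with $v(\theta\coth\theta-1)=\Lambda$. Then
\[
\theta\sqrt v=O\big(\sqrt\Lambda+\Lambda/\sqrt v\big)=o(\Lambda).
\]
By Chebyshev's inequality, the set $\Omega=\{x:|\ln M_\theta(x)+\Lambda|\leq2\theta\sqrt v\}$ has probability at least $3/4$ under the density $M_\theta^{-2}$. Its volume is therefore at least $\frac34e^{-2\Lambda-o(\Lambda)}=m^{-1+\eps-o(1)}$, and w.h.p.\ it contains some $X_i$. On $\Omega$ we have $p^+\leq M_\theta\leq m^{-(1-\eps)/2+o(1)}$, so \eqref{conc} completes the proof.
\end{proof}

\begin{lemma}\label{lem:large}
Let $v=v_n\to\infty$ and $q=\lfloor v/2\rfloor+1$. There are constants $a,\gamma$ such that $G_R^q$ is w.h.p.\ $(a,\gamma)$-expanding.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:verify} and~\ref{lem:tail}, it remains to check (P1)--(P3). The sum $T$ in the previous proof has mean $\sum_\ell(2x_\ell-1)$ and variance $\sum_\ell4x_\ell(1-x_\ell)$. For $x=X$, the mean divided by $\sqrt v$ converges in law to a centered normal variable of variance $1/3$. The variance divided by $v$ converges in probability to $2/3$. Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, $p^+(X)$ converges in law to the distribution with quantile function
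\[
\psi(y)=\Phi\big(\Phi^{-1}(y)/\sqrt2\big).
\]
By the law of large numbers and \eqref{conc}, w.h.p.\ the sum of the $k$ smallest out-degrees is $m^2(\int_0^{k/m}\psi(y)\,dy+o(1))$, uniformly in $k$. The same holds for in-degrees.

Since $\int_0^1\psi(y)\,dy=1/2$, only $o(m^2)$ pairs of candidates are tied. This gives (P2). If $\eta m\leq|A|\leq m/2$, then
\[
e(A,V\setminus A)\geq\sum_{u\in A}d^+(u)-\frac{|A|^2}2\geq m^2\left(\int_0^{\eta}(\psi(y)-y)\,dy-o(1)\right),
\]
because $\psi(y)>y$ for $0<y<1/2$. For $|A|>m/2$ we use the in-degrees of $V\setminus A$ instead. This gives (P1).

Finally, fix $k$ candidates and all the lists but the first. At most one order of these candidates in the first list makes all their pairs tied. So the probability that an independent set of size $k$ exists is at most $\binom mk/k!\leq(e^2m/k^2)^k$. This tends to zero for $k=\lceil3\sqrt m\rceil$, which gives (P3).
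\end{proof}

We can now answer {\bf Q1} and {\bf Q2}.

\begin{theorem}\label{thm:ic}
Let $R$ be a uniformly random profile of $v$ voters on $m=2^n$ candidates. Assume either that $v=v_n\geq3$ is an arbitrary sequence and $q=\lfloor v/2\rfloor+1$, or that $v$ and $q$ are fixed with $v/2<q<v$. For every $\eps>0$, the following statements hold w.h.p.\ in $G_R^q$.
\begin{itemize}
\item[(a)] Every candidate is a possible winner, and any two candidates can be the finalists.
\item[(b)] For every power of two $k\leq m^{1-q/v-\eps}$, all sets of $k$ candidates are admissible.
\item[(c)] For every power of two $k$ with $m^{1-q/v+\eps}\leq k\leq m/2$, some set of $k$ candidates is not admissible.
\end{itemize}
Moreover, a set $S$ fixed before the profile is drawn is w.h.p.\ admissible if its size is a power of two not exceeding $m^{1-\eps}$.
\end{theorem}

\begin{proof}
Every subsequence of $(v_n)$ has a further subsequence that is constant or tends to infinity. It therefore suffices to treat these two cases. We claim that in both of them $G_R^q$ is w.h.p.\ $(a,\gamma)$-expanding for some constants $a,\gamma$, and that w.h.p.
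\begin{equation}\label{mindeg}
2m^{1-q/v-\eps}\leq\delta\leq\delta^+<m^{1-q/v+\eps}.
\end{equation}
If $v\to\infty$, then $q/v\to1/2$, and the claim follows from Lemmas~\ref{lem:verify}(a), \ref{lem:tail} and~\ref{lem:large}.

Let $v$ and $q$ be fixed. Since $q\leq v-1$, the graph $G_R^q$ contains $G_R^{v-1}$. The latter is w.h.p.\ expanding by Theorem~\ref{thm:gauss}, applied with the identity as covariance matrix. Next, $p^+(x)$ is at least the product of the $q$ largest coordinates of $x$, and hence at least $(x_1\cdots x_v)^{q/v}$. So $\mE[p^\pm(X)^{-s}]<\infty$ for all $s<v/q$, and Lemma~\ref{lem:verify}(a) gives the lower bound in \eqref{mindeg}. For the upper bound, w.h.p.\ some candidate $i$ has all her marks below $m^{-(1-\eps)/v}$. Then $p^+(X_i)\leq2^vm^{-(1-\eps)q/v}$, and \eqref{conc} applies. This proves the claim.

Decrease $a$ so that $a\leq\eps$. Theorem~\ref{thm:det} gives (a) and, together with \eqref{mindeg}, also (b). For (c), we have $k>\delta^+$, so some set of size $k$ contains a candidate together with all her out-neighbors. This set is not admissible, because that candidate must eliminate someone outside it in the first round.

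Finally, let $S$ be fixed in advance. Given its size $j$, the neighborhood $N^\pm(i)$ is a uniformly random subset of $V\setminus\{i\}$. For large $n$, the probability that more than half of it lies in $S$ is at most $2^j(|S|/(m-1))^{j/2}\leq2^{-j}$. W.h.p.\ all $2m$ neighborhoods have size at least $\gamma m^a$. By a union bound, $S$ satisfies the hypothesis of Theorem~\ref{thm:det} w.h.p.
\end{proof}

\begin{rem}
Since the sequence $(v_n)$ is arbitrary, the convergence under simple majority is uniform in $v\geq3$. Suppose that the number of voters is a random variable $N$, independent of their uniformly random lists. Then all candidates are possible winners with probability $\mP(N\geq3)+o(1)$, whatever the law of $N$.
\end{rem}

\section{Conclusion}\label{sec:conc}

The property obtained by construction in~\cite{DD} holds for almost all profiles of every commission with at least three members, once the candidates are numerous. For a commission of fixed size, it persists under any quota short of unanimity and under any fixed nondegenerate Gaussian correlation between the voters. These results are asymptotic. We have not estimated the constant $n_0$ of Theorem~\ref{thm:det}, whereas the construction of~\cite{DD} works from eight candidates onward.

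Three problems remain open here. First, in Example~\ref{ex:quality} a sufficiently large commission recovers the true order of the candidates, and then only the best one can win. It would be interesting to know how fast $v$ must grow with $n$ before the organizer loses full control. Second, for uniformly random profiles with $v\to\infty$ we have treated only simple majority, and we do not know the largest quota for which all candidates remain possible winners. Third, one may ask how far the margin in \eqref{landau} can be reduced.

\end{document}
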